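# A CONVEX CONSTRAINT CAN CANCEL PRIVACY AMPLIFICATION BY ITERATION IN SPARSIFIED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsified private federated learning adds noise only to the transmitted coordinates. The guarantee stated for CERF, which combines sparsification with error feedback and random allocation, requires noise variance proportional to the number of rounds $T$. With dense noise and smooth convex losses on a bounded domain, such growth is known to stop when only the last model is released. We show that sparse noise can lose this protection. For every sparsification rate $p\le1/3$ and sufficiently large cohorts, we give a convex domain and linear losses on which projected CERF needs variance proportional to $pT$, even if it releases only its masks and last model. The growth continues until the noise is within a logarithmic factor of the clipped signal. We prove an upper bound for the full transcript and arbitrary losses that matches up to constants on a range of long horizons. We also determine the cost of a repair. For smooth convex losses on a bounded domain, with one small local step and inactive clipping, adding dense noise of scale $\nu$ once to the final model makes the guarantee independent of $T$. The price is an additive term proportional to $\log(1/\nu)$, which is optimal on an explicit range of $\nu$.

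## 1 INTRODUCTION

In sparsified federated learning, clients upload a random fraction $p$ of their update, and only those coordinates receive privacy noise (Hu et al., 2024). CERF (Anonymous, 2026) also feeds back the dropped coordinates, and schedules each client once in every cycle of $K$ rounds. Its stated condition for $(\epsilon,\delta)$-differential privacy (DP) is a noise multiplier with $\sigma^2\gtrsim T\log(1/\delta)/(K^2\epsilon^2)$. We ask how far this can be improved.

There are two natural routes. The first uses the mask, which transmits a fraction $p$ of an update's squared norm on average. The second hides the intermediate models. For projected noisy gradient descent on smooth convex losses, the privacy loss of the last iterate stops growing after a burn-in (Altschuler & Talwar, 2022). One might expect the same for CERF, since in each round the mask is only a post-processing of a noisy vector.

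However, the mask also discards noise, and a projection can remove the noise that remains. We construct a domain on which the additive noise of each round becomes a multiplicative change in the distance to the optimum. The logarithm of the final training loss is then a running sum over all rounds, and it reveals whether a client took part. Our contributions are:

- We prove that the first route replaces $T$ by $pT$, up to a constant and additive logarithmic terms, for arbitrary losses (Theorem 1).
- We show that the second route can give nothing more (Theorem 2). The example has linear losses, any step size, and fresh independent masks. It needs $p\le 1/3$, large cohorts, and noise below the signal level.
- Under convexity, smoothness and step-size assumptions, we prove a guarantee for all horizons once a dense perturbation is added to the output (Theorem 3). Its logarithmic dependence on the perturbation is optimal on an explicit range (Corollary 1).

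## 2 RELATED WORK

Privacy amplification by iteration was introduced by Feldman et al. (2018). Altschuler & Talwar (2022) showed that the privacy loss saturates on every bounded convex domain, and we borrow their plan of paying only for a final window of rounds. Annamalai (2024) showed that the amplification can fail for a specially designed non-convex loss. Both results use dense noise.

The closest work with degenerate noise is by Chien et al. (2025), who treat zeroth-order descent on a ball. They add isotropic noise in every round, and the cost of their coupling is inversely proportional to its variance. For coordinate masks, we show that some dense noise can be necessary, and that one perturbation at the end suffices at logarithmic cost. Our coupling also draws on asymptotic coupling for degenerate Markov processes (Hairer et al., 2011). Table 1 compares these results.

Theorem 1 adapts the posterior-sampling argument of Feldman & Shenfeld (2025) to a client with a hidden residual. Privacy gains from random sparsification are known for memoryless mechanisms (Chen et al., 2023), and we do not claim that idea.

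Table 1: Privacy loss of the last model.

| | Noise | Losses | Behavior in $T$ |
|---|---|---|---|
| Altschuler & Talwar (2022) | dense | smooth convex | saturates |
| Annamalai (2024) | dense | non-convex | can grow |
| Chien et al. (2025) | directional and dense | smooth strongly convex | saturates |
| Theorem 2 | masked | linear | can grow |
| Theorem 3 | masked, dense once | smooth convex | saturates |

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

### 3.1 SYSTEM MODEL

There are $n$ clients with losses $f_i$ and a closed convex domain $\Theta\subseteq\mathbb R^d$. The horizon $T$ is a multiple of $K$. In every cycle of $K$ rounds, each client independently draws one uniform round, called its slot. The cohort $\mathcal W^t$ of round $t$ has mean size $r=n/K$. The mask $M_t$ is the coordinate projection onto a fresh uniform set $S_t$ of $k=pd$ coordinates.

A client $i\in\mathcal W^t$ computes an update $g_i^t$ by local gradient descent from $\theta^t$ with step size $\eta$. With its residual $e_i$ initially zero, it sets

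$$\bar g_i^t=\mathrm{clip}_C(g_i^t+M_te_i),\qquad e_i\leftarrow(I-M_t)\bar g_i^t,$$

where $\mathrm{clip}_C(x)=x\min(1,C/\|x\|)$. The model is updated by

$$\theta^{t+1}=\Pi_\Theta\Big(\theta^t+\frac1rM_t\Big(\sum_{i\in\mathcal W^t}\bar g_i^t+C\sigma Z_t\Big)\Big),\qquad Z_t\sim\mathcal N(0,I_d).\tag{1}$$

The aggregate noise has fixed variance, as in the privacy analysis of CERF. The choice $\Theta=\mathbb R^d$ gives CERF, and $p=1$ gives projected DP-FedAvg.

### 3.2 THREAT MODEL

Two datasets are adjacent if one arises from the other by replacing one client's loss with zero. Two laws are $(\epsilon,\delta)$-close if $P(O)\le e^\epsilon Q(O)+\delta$ for every event $O$, and likewise with $P$ and $Q$ exchanged. A release is $(\epsilon,\delta)$-DP if adjacent datasets give close laws.

The slots are hidden from the observer, as amplification by allocation requires. The masks are public, since CERF broadcasts them. We consider two releases:

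- The **transcript** contains all masks, masked noisy aggregates and models.
- The **final release at scale $\nu\ge0$** contains the masks and $\theta^T+\nu\xi$, where $\xi\sim\mathcal N(0,I_d)$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. The letter $c$ denotes a sufficiently large absolute constant, and $c_0,c_1,c_2$ are sufficiently small positive ones.

## 4 PROPOSED CONSTRUCTION

### 4.1 THE DOMAIN

Let $k<d$ and $\ell=C/\sqrt d$, and write $\bar x$ for the mean of the coordinates of $x$.

**Definition 1** (Spindle).

$$\Theta_\star=\Big\{x\in\mathbb R^d:\ \frac{\bar x^2}{\ell}\le x_j\le\frac{\bar x-p\bar x^2/\ell}{1-p}\ \text{ for all }j\Big\}.\tag{2}$$

All constraints are convex. The set lies in the nonnegative orthant and has a tip at the origin. For $d=3$ and $k=1$ it is a spindle with triangular cross-sections. For $p\le1/3$ its diameter is at most $2C$ (Appendix B).

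Each $k$-set $S$ has an associated edge $\Gamma_S(a)$, $0\le a\le\ell$. This is the point with mean $a$ that meets the lower bound of (2) on $S$ and the upper bound off $S$.

### 4.2 ONE ROUND NEAR THE TIP

Let $\kappa=2p(1-p)/\ell$.

**Lemma 1** (Multiplicative step). *Let $p\le1/3$ and $\theta=\Gamma_{S'}(a')$ with $0<a'\le c_0\ell$. Let $y$ be supported on a $k$-set $S$, with $y_j>2\|\theta\|$ for all $j\in S$. Let $y_S$ be the mean of $y$ on $S$, and put $\omega=|[d]\setminus(S\cup S')|/(d-k)$. Then $\Pi_{\Theta_\star}(\theta-y)=\Gamma_S(a)$ for some $a>0$, this point has norm at most $\|\theta\|$, and*

$$\big|\log a-\log a'-\log\omega+\log(1+\kappa y_S)\big|\le c\,a'/\ell.\tag{3}$$

The proof is given in Appendix B.

The projection pushes the noisy coordinates against the boundary and spreads the remaining mass over the unselected ones, so the state survives the next mask. The curvature of the edge records the size of the push in the factor $1+\kappa y_S$.

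## 5 THEORETICAL ANALYSIS

### 5.1 PRIVACY OF THE TRANSCRIPT

**Theorem 1.** *Let $\Lambda=\log(8T/\delta)$. For arbitrary losses, domain and number of local steps, the transcript is $(\epsilon,\delta)$-DP if*

$$\sigma^2\ge c\Big(\Lambda+\frac{(pT+\Lambda^2)\log(1/\delta)}{K^2\epsilon^2}\Big).$$

The proof is given in Appendix C. It allows clipping to be active, and it accounts for the dependence of the residual on earlier hidden slots.

### 5.2 LOWER BOUND FOR THE LAST MODEL

**Theorem 2.** *Let $p\le1/3$, $\delta\le10^{-6}\epsilon^2$ and $\Lambda=\log(dT/\delta)$, and suppose $r\ge900k\Lambda$. Put*

$$\sigma_\star=\frac1{500}\min\Big\{\frac{\sqrt{pT\log(1/\delta)}}{K\epsilon},\ \frac r{\sqrt{d\Lambda}}\Big\}.$$

*For every step size, there are adjacent datasets of linear losses and an initial point in $\Theta_\star$, with clipping never active, such that the final release is not $(\epsilon,\delta)$-DP whenever*

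$$\sigma\le\sigma_\star\qquad\text{and}\qquad0\le\nu\le c_2\,Ce^{-11pT}/(nd)^3.$$

The proof is given in Appendix D.

**Remark 1.** The second term in $\sigma_\star$ is the level at which the per-coordinate noise $C\sigma/r$ reaches $C/\sqrt{d\Lambda}$. Up to $\sqrt\Lambda$, this is the size of a coordinate of a flat update of norm $C$. The attack reads only the masks and the mean coordinate of the model, which is proportional to the training loss. It tolerates a relative error of order $1/(nd)$ in that number.

**Remark 2.** The proof also applies without error feedback. For $\nu=0$ it extends to any $k<d$ with $2k<d$ or $Tp^{d-k}\le\delta/2$; see the end of Appendix D.

### 5.3 RESTORING A GUARANTEE FOR ALL HORIZONS

**Assumption 1** (Convexity). *The domain has diameter at most $D$. Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$.*

**Assumption 2** (Local update). *Clients take one step, $g_i^t=-\eta\nabla f_i(\theta^t)$, with $\eta\|\nabla f_i\|\le C/2$ on $\Theta$ and $\eta LK(1+pK)\le1/9$.*

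Assumption 2 makes clipping inactive. The instance of Theorem 2 satisfies both assumptions with $L=0$ and $D=2C$.

**Theorem 3.** *Under Assumptions 1–2, define $R$ by any one of the following cases:*

1. *$R=\max\{0,\log(C/\nu)\}$, if $\nu>0$;*
2. *$R=\log d$, if $\Theta$ is a box and $\nu\ge0$;*
3. *$R=0$, if $p=1$ and $\nu\ge0$.*

*Let $A=1+pK+nD/C$ and $\Lambda=\log\frac{2K(A+R)}{p\delta}$. The final release is $(\epsilon,\delta)$-DP for every $T$ if*

$$\sigma^2\ge c\Big(\Lambda+\frac{(A\Lambda+\Lambda^2+R)\log(1/\delta)}{K^2\epsilon^2}\Big).$$

The proof is given in Appendix E.

**Remark 3.** The term $nD/C$ corresponds to the burn-in of Altschuler & Talwar (2022). Cases 2 and 3 show that the failure in Theorem 2 needs both a sparse mask and a constraint that couples the coordinates.

## 6 PRECISION AND PRIVACY TRADE-OFF

Consider all instances satisfying Assumptions 1–2 with $D=2C$. The *required noise* is the infimum of the $\sigma$ that give $(\epsilon,\delta)$-DP on all of them.

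**Corollary 1.** *Let $p\le1/3$ and $\delta\le10^{-6}\epsilon^2$.*

*(a) Let $\Lambda=\log(dT/\delta)$. Suppose $r\ge ck\Lambda$ and*
$$K^2\Lambda+\Lambda^2\le pT\le\frac{n^2\epsilon^2}{d\Lambda\log(1/\delta)}.$$
*For both the transcript and the exact final release, the required noise satisfies $\sigma^2\asymp pT\log(1/\delta)/(K^2\epsilon^2)$.*

*(b) Let $\nu=Ce^{-R}$ and $\Lambda=\log(ndR/\delta)$, with $R\ge1$. Suppose $r\ge ck\Lambda$ and*
$$c(n+K^2)\Lambda\le R\le\frac{n^2\epsilon^2}{d\Lambda\log(1/\delta)}.$$
*The noise required to protect the final release at all horizons satisfies $\sigma^2\asymp R\log(1/\delta)/(K^2\epsilon^2)$.*

*Proof.* Part (a) combines Theorems 1 and 2. In part (b), the upper bound is Theorem 3 with $A\le4n$. For the lower bound, take the largest multiple $T$ of $K$ with $12pT\le R$. Then $pT\ge R/24$, and $\nu$ meets the condition of Theorem 2. In both parts, the upper end of the range makes the second term of $\sigma_\star$ at least a constant multiple of the first. □

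For example, take $d=3$, $K=5$, $\epsilon=1$ and $\delta=n^{-2}$, on $\Theta_\star$ with linear losses as above. Table 2 gives the resulting noise levels as $n$ grows.

Table 2: Noise multiplier for the last model.

| Rate | Output noise | Noise multiplier |
|---|---|---|
| $p=1$ | none | $O(\sqrt n\log n)$ suffices for all $T$ |
| $p=1/3$ | none | $\Omega(n/\sqrt{\log n})$ is needed at $T\asymp n^2/\log^2n$ |
| $p=1/3$ | $\nu=Ce^{-n}$ | $O(\sqrt n\log n)$ suffices for all $T$ |

## 7 LIMITATIONS

The lower bound concerns CERF with a projection, which the original algorithm does not have. It uses a designed domain, public masks and exact arithmetic during training. We do not know whether familiar domains such as the Euclidean ball behave in the same way. Since exponentially small dense noise repairs the failure, the example limits what can be proved about the exact algorithm and is not a practical attack. We do not prove that the term $A\Lambda$ or the step-size condition in Theorem 3 is optimal.

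## 8 CONCLUSION

On the range in Corollary 1(a), the noise variance stated for CERF can be reduced by a factor of order $p$ and no further. With a general convex constraint, this remains true for linear losses when all intermediate models are hidden. Under Assumptions 1–2, one dense perturbation of the output restores saturation, at a price logarithmic in its scale.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently refereed.

## A SUPPORTING FACTS

Facts F1 and F2 are in Bauschke & Combettes (2017). Facts F3 and F4 are in Boucheron et al. (2013).

**F1.** The point $x=\Pi_\Theta(z)$ is the unique $x\in\Theta$ that maximizes $\langle z-x,\cdot\rangle$ over $\Theta$. Also $\|\Pi z-\Pi z'\|^2\le\langle\Pi z-\Pi z',z-z'\rangle$, so $\Pi$ is nonexpansive.

**F2.** If $f$ is convex and $L$-smooth, then $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$.

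**F3.** A $b$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{x(F-\mathbb EF)}\le x^2b^2/2$.

**F4.** If changing any one of $J$ independent inputs changes $F$ by at most $b$, then $\log\mathbb Ee^{x(F-\mathbb EF)}\le x^2Jb^2/8$.

## B PROOF OF LEMMA 1

**The domain.** Averaging the lower constraints in (2) gives $0\le\bar x\le\ell$. The points of $\Theta_\star$ with mean $a$ are

$$a\mathbf 1+a(1-a/\ell)h,\qquad h\in H:=\Big\{h:\ \sum_jh_j=0,\ -1\le h_j\le\tfrac p{1-p}\Big\}.$$

Summing $(h_j+1)(\frac p{1-p}-h_j)\ge0$ gives $\|h\|^2\le dp/(1-p)$. Hence

$$d\bar x^2\le\|x\|^2\le d\bar x^2/(1-p)\qquad(x\in\Theta_\star).\tag{4}$$

Since $\Theta_\star$ lies in the nonnegative orthant, its diameter is at most $C\sqrt{2/(1-p)}$. The edge $\Gamma_S$ corresponds to the point $h_S\in H$ equal to $-1$ on $S$ and $p/(1-p)$ off $S$.

**The projection lies on the edge.** Let $z=\theta-y$ and $x=\Pi(z)$. We have $\Pi(-y)=0$ by F1, so $\|x\|\le\|\theta\|$. All coordinates of $x$ and $\theta$ therefore lie in $[0,\|\theta\|]$. It follows that $z-x$ is below $-\|\theta\|$ on $S$ and at least $-\|\theta\|$ off $S$.

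For $h\in H$, the vector $h-h_S$ is nonnegative on $S$, nonpositive off $S$, and sums to zero. So $h_S$ is the unique maximizer of $\langle z-x,\cdot\rangle$ over $H$. By F1, $x=\Gamma_S(a)$ for some $a$. By (4), $a\le a'/\sqrt{1-p}<\ell$.

**The position on the edge.** Write $u=a/\ell$ and $u'=a'/\ell$. Let $\theta_{\rm in}$ and $\theta_{\rm out}$ be the means of $\theta$ on and off $S$. We have $\omega\ge(1-2p)/(1-p)\ge1/2$, and

$$(1-p)\theta_{\rm out}=a'\big[\omega(1-pu')+(1-p)(1-\omega)u'\big]=a'\omega\,(1+O(u')).$$

The derivative $\Gamma_S'(a)$ equals $2u$ on $S$ and $(1-2pu)/(1-p)$ off $S$. Since $\langle z,\Gamma_S'(0)\rangle=d\theta_{\rm out}>0$, F1 excludes $a=0$. Hence $\langle z-x,\Gamma_S'(a)\rangle=0$, which reads

$$2pu(\theta_{\rm in}-y_S-au)+(1-2pu)\Big(\theta_{\rm out}-\frac{a(1-pu)}{1-p}\Big)=0.$$

Rearranging gives

$$(1-p)\theta_{\rm out}=a\Big[1-pu+\frac{\kappa(y_S-\theta_{\rm in}+au)}{1-2pu}\Big].$$

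Here $0\le\kappa\theta_{\rm in}\le2pu'$, $\kappa au\le u^2$ and $u=O(u')$. So the bracket is $(1+\kappa y_S)(1+O(u'))$. Comparing the two expressions for $(1-p)\theta_{\rm out}$ proves (3). □

## C PROOF OF THEOREM 1

Let client 1 be the one that differs. Theorem 1 is the case $N=T$ of the following lemma.

**Lemma 2** (Silencing a client). *Let $N\le T$ be a multiple of $K$. Suppose the condition of Theorem 1 holds with $N$ in place of $T$. Then the transcript is $(\epsilon,\delta)$-close to that of the run in which client 1 contributes zero during the last $N$ rounds.*

*Proof.* Let $P$ be the true law and $Q$ the silenced law, and let $\Lambda=\log(8N/\delta)$. Condition on the other clients' slots and on everything before the last $N$ rounds. The other uploads are then functions of the observed history. Subtract them and divide by $C\sigma$. Round $t$ now reveals $M_t$ and a vector $X_t$, which equals $M_tZ_t$ under $Q$.

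Under $P$, if client 1 has slot $t$ and residual $e$, then $X_t$ is shifted by

$$u_{t,e}=M_t\,\mathrm{clip}_C(g_1^t+M_te)/(C\sigma),\qquad\|u_{t,e}\|\le1/\sigma.$$

Since $\|e\|\le C$, the clipping factor is at most $\chi=\min\{1,C/(\|g_1^t\|-C)_+\}$. This bound does not depend on $M_t$, and $\chi\|g_1^t+e\|\le3C$. Averaging over the mask gives $\mathbb E\|u_{t,e}\|^2\le9p/\sigma^2$.

**Likelihood ratio.** Let $\pi$ be the posterior under $P$ of the residual at the start of the current cycle, given the history up to that point. Put

$$\rho_t=\mathbb E_{e\sim\pi}\exp\big(\langle u_{t,e},X_t\rangle-\|u_{t,e}\|^2/2\big).$$

The current slot is independent of that residual and history. By Bayes' rule, the conditional likelihood ratio of round $t$ is $1+Y_t$, where

$$Y_t=q_t(\rho_t-1),\qquad q_t^{-1}=\sum_{s<t}\rho_s+\#\{s\ge t\},$$

and $s$ ranges over the current cycle. Under $Q$, conditionally on the past, Jensen's inequality gives

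$$\mathbb E\rho_t=1,\qquad\mathbb E(\rho_t-1)^2\le\frac{18p}{\sigma^2},\qquad\mathbb E\rho_t^\alpha\le e^{\alpha(\alpha-1)/(2\sigma^2)}\quad(\alpha\notin(0,1)).$$

The middle bound uses $e^x-1\le2x$ on $[0,1]$.

**Good event.** Let $b=2\sqrt\Lambda/\sigma\le1/2$ and $G_t=\{|\log\rho_t|\le b\}$. Under either law, the conditional density of round $t$ relative to $Q$ is at most $1+\rho_t$. With $j=\sigma\sqrt\Lambda\ge1$, the probability that $G_t$ fails is therefore at most

$$e^{-jb}\,\mathbb E_Q\big[(1+\rho_t)(\rho_t^j+\rho_t^{-j})\big]\le4e^{-jb+j^2/\sigma^2}=4e^{-\Lambda}.$$

So $G=\bigcap_tG_t$ fails with probability at most $\delta/2$ under both laws. If all earlier $G_s$ hold, then $q_t\le2/K$ and $\mathbb E_Q[Y_t^2\mid\text{past}]\le72p/(K\sigma)^2$. If $G_t$ also holds, then $|Y_t|\le8\sqrt\Lambda/(K\sigma)$.

**Tail bound.** Let $z=2\log(2/\delta)/\epsilon$ and $\alpha\in\{1+z,-z\}$. The hypothesis on $\sigma$ gives $|\alpha Y_t|\le1/4$ on these events. Taylor's theorem then yields

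$$(1+Y_t)^\alpha\mathbf 1_{G_t}\le1+\alpha Y_t+3\alpha^2Y_t^2.$$

Off $G_t$ this holds because the right side is positive. Let $\mathcal L=\sum_t\log(1+Y_t)$. Iterating conditional expectations gives

$$\mathbb E_Q[e^{\alpha\mathcal L}\mathbf 1_G]\le\exp\big(864z^2pN/(K\sigma)^2\big)\le2/\delta.$$

By Markov's inequality, both $P(\mathcal L>\epsilon,G)$ and $Q(\mathcal L<-\epsilon,G)$ are at most $e^{-z\epsilon}\cdot2/\delta=\delta/2$. Adding the probability that $G$ fails proves the lemma. □

## D PROOF OF THEOREM 2

**The instance.** Put

$$s_\star=C\sigma_\star/r,\qquad\lambda=12s_\star\sqrt\Lambda,\qquad\lambda_1=\ell/2.$$

The definition of $\sigma_\star$ and $p\ge1/d$ give $C/(50n\sqrt d)\le\lambda\le\lambda_1$.

Clients $i\ge2$ have the linear loss whose update is $-\lambda\mathbf 1$. Client 1 has update $-\lambda_1\mathbf 1$ in dataset $\mathcal D$ and zero loss in $\mathcal D'$. Start at $\theta^0=\Gamma_{S_{-1}}(a_0)$, where $S_{-1}$ is any $k$-set and $a_0=c_1\ell/(nd)$. By (4), $\|\theta^0\|<\lambda/8$.

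Clipping is inactive. Each uploaded coordinate equals the client's update or twice that value. Write (1) as $\theta^{t+1}=\Pi(\theta^t-y^t)$, and let $y_t$ be the mean of $y^t$ on $S_t$. The vectors $y^t$ do not depend on the models. We couple the two datasets by using the same masks, slots and noise.

**Good event.** Let $G$ be the event that:

- every round contains between $r/2$ and $2r$ of the clients $i\ge2$;
- every masked coordinate of every $Z_t$, and also $\sqrt d\,\bar\xi$, is at most $3\sqrt\Lambda$ in absolute value.

By Chernoff and Gaussian tail bounds, $G$ fails with probability at most

$$2Te^{-r/10}+2(Tk+1)e^{-9\Lambda/2}\le\delta/2.$$

On $G$, for both datasets, $\lambda/4\le y^t_j\le7\ell/2$ for all $j\in S_t$.

**Reading the final model.** Let $\varphi(y)=\log(1+\kappa y)$ on $[0,7\ell/2]$, extended along its tangents outside that interval. Since $\kappa\ell\le1/2$, we have $\kappa/3\le\varphi'\le\kappa$ everywhere. Define

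$$\mu=\frac\kappa3\cdot\frac TK\cdot\frac{\lambda_1}r=\frac{p(1-p)T}{3n}\ge\frac2{9nd}.$$

On $G$, Lemma 1 applies in every round, because the norm of the model never increases. Let $a_t$ be the mean of $\theta^t$, and let $\omega_t$ be the overlap $\omega$ for $S_{t-1}$ and $S_t$. For small $c_1$, each round's error in (3) is at most $p(1-p)/(24n)$. Thus

$$\Big|\log a_0+\sum_t\log\omega_t-\log a_T-\sum_t\varphi(y_t)\Big|\le\mu/8.\tag{5}$$

Also $\log(1/\omega_t)\le3p$ and $\varphi(y_t)\le7p$, so $a_T\ge a_0e^{-11pT}$. The released model has mean $a_T+\nu\bar\xi$. Since $\Lambda\le n$, the bound on $\nu$ gives $\nu|\bar\xi|\le a_T/(72nd)$ for small $c_2$. Replacing $a_T$ by the released mean therefore adds at most $\mu/8$ to the error in (5).

Let $m$ be the conditional expectation of $\sum_t\varphi(y_t)$ under $\mathcal D'$ given the masks. Put $V=\sum_t\varphi(y_t)-m$, with the same $m$ for both datasets. The $\omega_t$ and $m$ are functions of the masks. So some function $\widehat V$ of the final release satisfies $|\widehat V-V|\le\mu/4$ on $G$, for both datasets.

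**Shift and concentration.** Each of the $T/K$ uploads of client 1 raises one $y_t$ by at least $\lambda_1/r$. Hence, always,

$$V(\mathcal D)\ge V(\mathcal D')+\mu.$$

Now fix the masks and consider $\mathcal D'$. As a function of the Gaussian noise, $V$ is $\kappa s_\star\sqrt{T/k}$-Lipschitz. There are at most $rT$ independent slots. Changing one affects only its old round, its new round, and that client's next upload. This changes $V$ by at most $5\kappa\lambda/r$. Facts F3 and F4, with $r\ge900k\Lambda$, give $\mathbb Ee^{xV}\le e^{x^2w^2/2}$ for all real $x$, where

$$\kappa^2T\Big(\frac{s_\star^2}k+\frac{25\lambda^2}{4r}\Big)\le w^2:=\frac{2\kappa^2Ts_\star^2}k.$$

Moreover,

$$\frac\mu w=\frac{\sqrt{pT}}{6\sqrt2K\sigma_\star}\ge\frac{48\epsilon}{\sqrt{\log(1/\delta)}}.\tag{6}$$

**Contradiction.** Suppose the release is $(\epsilon,\delta)$-DP. Let $F(x)=\Pr[V(\mathcal D')>x]$. Applying DP to the event $\{\widehat V>x+3\mu/4\}$ gives

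$$F(x)-\delta\le e^\epsilon\big(F(x+\mu/2)+\delta\big)+\delta.$$

So $F(x+\mu/2)\ge e^{-\epsilon}F(x)-3\delta$. Start from $F(-2w)\ge3/4$ and iterate $j=\lfloor\log(1/\delta)/(4\epsilon)\rfloor$ times:

$$F(-2w+j\mu/2)\ge\tfrac34\delta^{1/4}-6\delta/\epsilon\ge\tfrac12\delta^{1/4}.$$

But $j\ge\log(1/\delta)/(8\epsilon)$, so (6) gives $-2w+j\mu/2\ge2w\sqrt{\log(1/\delta)}$. The sub-Gaussian bound makes the left side at most $\delta^2$, a contradiction. □

**Larger rates.** Let $\nu=0$ and $k<d$. Whenever $\omega>0$, we have $\omega\ge1/d$ and $1-p\ge1/d$. Lemma 1 then holds with constants depending on $d$, and a smaller $a_0$ restores (5). The event $\omega_t=0$ is impossible if $2k<d$, and otherwise has probability at most $p^{d-k}$. Adding $\omega_t>0$ for all $t$ to $G$ keeps its failure probability at most $\delta$, which is all that the argument uses. This proves the extension in Remark 2.

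## E PROOF OF THEOREM 3

### E.1 CONTRACTION WITH STALE RESIDUALS

Consider two runs $\theta^t,\tilde\theta^t$ with the same losses, slots and masks. Time 0 is a cycle boundary, before which the models may be arbitrary points of $\Theta$. Fix all slots and everything before time 0, and put $v_t=\theta^t-\tilde\theta^t$.

For a participation $\iota$ of client $i$ in round $s$, let

$$h_\iota=\eta\big(\nabla f_i(\theta^s)-\nabla f_i(\tilde\theta^s)\big),$$

and let $s^+<s+2K$ be that client's next slot. The fresh and stale differences in round $t$ are

$$F_t=\frac1r\sum_{\iota:\,s=t}h_\iota,\qquad B_t=\frac1r\sum_{\iota:\,s^+=t}(I-M_s)h_\iota.$$

Give the second run the same noise, plus a push $M_tx_t$ before its projection. The two points being projected then differ by $v_t-w_t$, where $w_t=M_t(F_t+B_t+x_t)$.

**Lemma 3.** *If $x_t=\gamma v_t$ with $0<\gamma\le1/6$ and $p\gamma K\le1/6$, then $\mathbb E\|v_t\|^2\le2D^2(1-p\gamma)^t$.*

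*Proof.* Let $J_t=\|v_{t+1}-v_t\|^2$. Fact F1 gives $\|v_{t+1}\|^2+J_t\le\|v_t\|^2-2\langle v_{t+1},w_t\rangle$, and hence

$$\|v_{t+1}\|^2+\tfrac12J_t\le\|v_t\|^2-2\langle v_t,w_t\rangle+2\|w_t\|^2.$$

The mask $M_t$ is independent of $v_t,F_t,B_t$. Using $6\gamma^2\le\gamma$,

$$\mathbb E\big[\|v_{t+1}\|^2+\tfrac12J_t\big]\le\mathbb E\big[(1-p\gamma)\|v_t\|^2-2p\langle v_t,F_t+B_t\rangle+6p(\|F_t\|^2+\|B_t\|^2)\big].\tag{7}$$

Multiply (7) by $Q_{t+1}$, where $Q_t=(1-p\gamma)^{-t}$, and sum up to the desired time. Weights at most $2K$ rounds apart differ by a factor at most 2. A cohort has at most $n$ clients, so $\|F_t\|^2$ and $\|B_t\|^2$ are each at most $K/r$ times the sum of their $\|h_\iota\|^2$. We now collect the terms of each participation, leaving out their common factor $1/r$.

*Participations with $s\ge0$.* Fact F2 gives $\|h_\iota\|^2\le\eta L\langle v_s,h_\iota\rangle$. Since $M_s$ is independent of $v_s$ and $h_\iota$, we also have $\mathbb E\langle v_s,(I-M_s)h_\iota\rangle\ge0$. In expectation, the stale term $-2p\langle v_{s^+},(I-M_s)h_\iota\rangle$ is therefore at most

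$$2p\|v_{s^+}-v_s\|\,\|h_\iota\|\le8p^2K^2\|h_\iota\|^2+\frac1{4K}\sum_{u=s}^{s^+-1}J_u.$$

Each round $u$ lies in at most $n$ of these intervals. After weighting and dividing by $r$, the $J_u$ terms total at most $\frac12\sum_uQ_{u+1}J_u$, which the left side absorbs. The remaining terms of $\iota$ are at most

$$pQ_{s+1}\,\mathbb E\langle v_s,h_\iota\rangle\,\big[-2+\eta L(18K+16pK^2)\big]\le0.$$

*Participations with $s<0$.* At most $n$ of these contribute. Each has $s^+<K$ and $\|h_\iota\|\le\eta LD$. Since $\|v_t\|\le D$, together they contribute at most

$$2K\big[2p\eta L+6pK(\eta L)^2\big]D^2\le D^2.$$

Thus $Q_t\,\mathbb E\|v_t\|^2\le\|v_0\|^2+D^2\le2D^2$. □

### E.2 FORGETTING THE INITIAL STATE

Let $\beta=\delta/15$ and $\gamma=1/(6A)$. Let $N_2$, and then $N_1$, be the least multiples of $K$ with

$$pN_2\ge2R+2\log(1/\beta),\qquad p\gamma N_1\ge\log(8KA^2N_2/\beta).$$

Put $N=N_1+N_2$ and $\zeta=C/(n\sqrt{N_2})$. Then $pN=O(A\Lambda+R)$ and $\log(8N/\delta)=O(\Lambda)$. We show that, after $N$ rounds, the final releases from any two initial states are $(\epsilon/2,\delta/3)$-close.

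**First phase.** For $N_1$ rounds use $x_t=\gamma v_t$. Let $E$ be the event that $\|v_t\|\le\zeta$ for all $N_1-K\le t\le N_1$. By Lemma 3 and Markov's inequality,

$$\Pr[E^c]\le8KD^2e^{-p\gamma N_1}/\zeta^2\le\beta.$$

The variables $\|M_tv_t\|^2/D^2$ lie in $[0,1]$ and have conditional means at most $p$. Their sum has exponential moment at most $e^{(e-1)pN_1}$, so it exceeds $3pN_1$ with probability at most $e^{-pN_1}\le\beta$. Outside that event, since $\gamma D\le C/(6n)$,

$$\sum_{t<N_1}\|M_tx_t\|^2\le pN_1C^2/n^2.$$

**Second phase.** For $N_2$ rounds use $x_t=v_t-F_t-B_t$. The points being projected now differ by $(I-M_t)v_t$, so $\|v_{t+1}\|\le\|(I-M_t)v_t\|$. On $E$, every $\|v_t\|$ stays at most $\zeta$, and $\|F_t\|,\|B_t\|\le K\eta L\zeta\le\zeta/9$. The squared pushes in this phase therefore total at most $4\zeta^2N_2=4C^2/n^2$.

The three cases of the theorem end as follows.

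1. If $\nu>0$, then $\mathbb E[\|v_N\|\mathbf 1_E]\le\zeta e^{-pN_2/2}\le\beta\nu$. The total variation distance between the two Gaussian outputs is at most $\|v_N\|/\nu$.
2. If $\Theta$ is a box, a selected coordinate of $v_t$ becomes zero and stays zero. So $v_N=0$ except with probability $de^{-pN_2}\le\beta$.
3. If $p=1$, then $v_N=0$.

In each case, the releases of the first run and the pushed second run are within total variation $2\beta$.

**Removing the pushes.** The pushed run is an ordinary run driven by $Z_t+z_t$, where $z_t=rM_tx_t/(C\sigma)$. Except with probability $2\beta$,

$$\sum_t\|z_t\|^2\le b^2:=\frac{pN+4}{K^2\sigma^2}.$$

Each $z_t$ is determined by $M_t$ and the past, so the change of noise can be inverted round by round. The log density of the shifted noise sequence relative to the standard one, evaluated at the shifted sequence, is

$$\sum_t\langle z_t,Z_t\rangle+\tfrac12\sum_t\|z_t\|^2.$$

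For every real $a$, the variable $\exp\big(a\sum_t\langle z_t,Z_t\rangle-\frac{a^2}2\sum_t\|z_t\|^2\big)$ has mean one. Take $a=\sqrt{2\log(1/\beta)}/b$. By Markov's inequality, the log density exceeds $b^2/2+b\sqrt{2\log(1/\beta)}$ with probability at most $3\beta$. The hypothesis on $\sigma$ makes this threshold at most $\epsilon/2$.

The laws $P_1,P_2$ of the two unpushed releases therefore satisfy $P_1(O)\le e^{\epsilon/2}P_2(O)+5\beta$. Exchanging the initial states gives the reverse inequality.

### E.3 COMPLETING THE PROOF

If $T\le N$, Theorem 1 applies. Otherwise, introduce the hybrid run in which client 1 is silenced for the last $N$ rounds. By Lemma 2, its final release is $(\epsilon/2,\delta/3)$-close to the true one.

During those rounds, the hybrid and the run in which client 1 has zero loss follow the same dynamics. Condition on the other clients' slots and on the earlier masks, and couple the two earlier histories in any way. Appendix E.2 applies to each resulting pair of states. Averaging shows that these two releases are also $(\epsilon/2,\delta/3)$-close.

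Chaining the two comparisons gives $(\epsilon,(1+e^{1/2})\delta/3)$-closeness in both directions, and hence $(\epsilon,\delta)$-DP. □
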